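# HOW MANY POINTS MUST A SAMPLING ALGORITHM KEEP TO SOLVE A MINIMAX PROBLEM IN MIXED STRATEGIES?

Claude

*Autonomous unpublished manuscript*

## PREFACE

A minimax problem which is convex in the outer variable can be solved while keeping two sampled points of the inner set. This paper removes the convexity and considers solutions in mixed strategies. The algorithms studied know their sampled points only through payoffs, but have unlimited time and numerical memory.

For such algorithms no fixed number of points suffices, even for smooth functions on the unit square. For games with $n$ strategies and bounded payoffs, $O(\ln n/\sqrt\varepsilon)$ points give accuracy $\varepsilon$. A fixed power of $(\ln n)/\varepsilon$ is necessary when $\varepsilon$ is small and $n$ is large enough relative to $1/\varepsilon$. In the same range, the upper bound is sharp up to a logarithmic factor for algorithms based on nested simulation.

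## 1. Introduction

Ermoliev and Gaivoronski (1982), following Ermoliev and Nedeva (1982), minimize $\max_y f(x,y)$ without storing a fine grid of the set $Y$. They keep one point $y$, compare it with a fresh random point, and use the better of the two in a subgradient step. Concavity in $y$ is not needed, but $f$ must be convex in $x$.

We ask whether both variables can be handled by small random sets. Without convexity a saddle point generally exists only in mixed strategies, and the problem is to find

$$v(f)=\min_p\max_q f(p,q),\qquad f(p,q)=\iint f(x,y)\,p(dx)\,q(dy), \tag{1}$$

where $p$ and $q$ are probability measures on $X$ and $Y$. Until Section 5 these sets are finite and $|f|\le1$. The two-point method applies to (1) if $p$ is taken as the outer variable, but it then keeps all of $X$.

A **$k$-point algorithm** holds at most $k$ points at a time and has three operations:

- draw a new point of $X$ or $Y$, uniformly and independently;
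- read $f(x,y)$ for a pair which it holds;
- discard a point.

It may use random numbers, remember every number it has read, and compute for as long as it wishes. It does not see names or coordinates of points, since recording these would be a way of keeping the points. We call it **nested** if its points form a stack and it reads only the payoff between the top two.

Let $K(\varepsilon,n)$ be the least $k$ for which some $k$-point algorithm estimates $v(f)$ to within $\varepsilon$, with probability at least $2/3$, whenever $|X|,|Y|\le n$. Let $K_0(\varepsilon,n)$ be the same number for nested algorithms. For $n\ge3$ put $M=\ln n$ and $\ell=\ln(M/\varepsilon)$. We prove that

$$K(\varepsilon,n)\le K_0(\varepsilon,n)\le \frac{8M}{\sqrt\varepsilon}+3, \tag{2}$$

and that there are absolute constants $c,C>0$ such that, for $\varepsilon\le c$,

$$K(\varepsilon,n)\ge c\min\left\{\Big(\frac{M}{\varepsilon\ell}\Big)^{1/2},\Big(\frac{M^2}{\varepsilon\ell^3}\Big)^{1/3}\right\}\qquad\text{if } M\ge C\ell^2, \tag{3}$$

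$$K_0(\varepsilon,n)\ge \frac{cM}{\ell\sqrt\varepsilon}\qquad\text{if } M\ge C\ell. \tag{4}$$

Thus even a small fixed accuracy requires at least of order $\sqrt{\ln n/\ln\ln n}$ points. Bound (3) persists when exact best responses are available and ties are broken uniformly at random. The exponents in (2) and (3) differ, and we do not determine the exact order of $K$.

Althöfer (1994) and Lipton and Young (1994) showed that there are $\varepsilon$-optimal strategies supported on $O(M/\varepsilon^2)$ points. The method of Grigoriadis and Khachiyan (1995) can be run with that many points. Lower bounds on supports do not answer our question, because the time average of a few moving points can have arbitrarily large support.

Nemirovski (2004) solves (1) with $O(M/\varepsilon)$ matrix-vector products. For deterministic methods the optimal number of products is $\varepsilon^{-2/3}$, up to logarithms (Kornowski and Shamir, 2025; Karmarkar, O'Carroll and Sidford, 2026). Spending one point on each product therefore cannot give (2).

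Our algorithm uses colour refinement. Grohe, Kersting, Mladenov and Selman (2014) showed that refinement continued until it stabilizes preserves the optimum of a linear program. We show that $O(M/\sqrt\varepsilon)$ rounds suffice for an approximate solution of a game, using a form of the halving argument of Hopcroft (1971).

The information available to a $k$-point algorithm is closely related to homomorphism counts from graphs of bounded pathwidth (Dell, Grohe and Rattan, 2018; Montacute and Shah, 2022; Seppelt, 2024). That literature concerns distinguishing graphs, whereas we need a large difference between game values. Our examples use the twisting idea of Cai, Fürer and Immerman (1992). They also borrow the polynomial consistency test of Blom (1985), the settling of disputes at a first error as in refereed games (Feige and Kilian, 1997), and a closure operation of the kind used by Alekhnovich and Razborov (2001). No result from these papers is needed in the proofs.

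## 2. Algorithm

Define the *profile* $\chi_t$ of a point recursively. All points have the same profile $\chi_0$, and

$$\chi_{t+1}(x)=\Big(\chi_t(x),\ \text{the law of }\big(f(x,y),\chi_t(y)\big)\text{ for uniform }y\in Y\Big).$$

The definition for $y\in Y$ is symmetric. Points of the same player with equal $\chi_t$ form a *$t$-class*.

Fix an integer $r\ge1$. The algorithm has the following parts.

(i) To find $\chi_{t+1}(z)$ for the top point $z$, first find $\chi_t(z)$. Then repeatedly draw a point $z'$ of the other player, read the payoff, find $\chi_t(z')$, and discard $z'$. Round the observed frequencies to the nearest fractions with denominator at most $n$.

(ii) Draw many points $y$, one at a time, and find $\chi_{r+1}(y)$. This gives the mean payoff $\bar f(A,y)$ against each $r$-class $A\subset X$. Compute

$$\hat v=\min_\lambda\max_y\sum_A\lambda_A\bar f(A,y),$$

where $\lambda$ ranges over probability vectors and $y$ over the profiles found.

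(iii) If a strategy is required, choose $A$ according to a minimizing $\lambda$. Draw points $x$ until one has the profile of $A$, or until a prescribed number of attempts has been made. Return the last point.

**Theorem 1.** *Assume that*

*(a) $|X|,|Y|\le n$ and $|f|\le1$;*

*(b) $r>8\ln n/\sqrt\varepsilon$.*

*Then the algorithm is nested and holds at most $r+2$ points. Its sample sizes can be chosen, independently of $f$, so that $v(f)\le\hat v\le v(f)+\varepsilon$ with any prescribed probability less than 1, and so that the law $\hat p$ of the point returned in (iii) satisfies*

$$\max_y f(\hat p,y)\le v(f)+\varepsilon .$$

**Proof**

1\. For a distribution $p$, let $p_t$ be obtained by spreading its mass uniformly within each $t$-class, and put $a_t=p_t-p_{t-1}$. We claim that

$$\sum_{t\ge1}\|a_t\|_1\le 2M. \tag{5}$$

By linearity it is enough to consider a point mass. If $A_t$ is the $t$-class of that point, then

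$$\|a_t\|_1=2\Big(1-\frac{|A_t|}{|A_{t-1}|}\Big)\le2\ln\frac{|A_{t-1}|}{|A_t|},$$

and the sum telescopes. Define $q_t$ and $b_t=q_t-q_{t-1}$ in the same way for a distribution $q$ on $Y$. They also satisfy (5).

2\. The function $f(p_t,\cdot)$ is constant on $(t+1)$-classes, and so is $f(\cdot,q_t)$. Hence, for $t\ge1$,

$$f(p_t,q)=f(p_t,q_{t+1}),\qquad f(p,q_t)=f(p_{t+1},q_t),$$

$$f(p_{t-1},b_{t+1})=f(a_{t+1},q_{t-1})=0.$$

Subtraction gives

$$f(p_t,q)-f(p,q_t)=f(a_t,b_{t+1})-f(a_{t+1},b_t). \tag{6}$$

3\. Let $p$ be optimal, so that $f(p,q_t)\le v(f)$. By (5), at least half of the indices $t\in\{1,\dots,r\}$ satisfy

$$\|a_t\|_1+\|a_{t+1}\|_1\le 8M/r.$$

Let $\bar p$ be the average of $p_t$ over these indices. It is uniform within $r$-classes. For every $q$, (5) and (6) yield

$$f(\bar p,q)-v(f)\le\frac2r\cdot\frac{8M}{r}\sum_{t\ge1}\big(\|b_t\|_1+\|b_{t+1}\|_1\big)\le\frac{64M^2}{r^2}<\varepsilon. \tag{7}$$

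If all profiles are found correctly and none is missed, $\hat v$ is the best guarantee among strategies uniform within $r$-classes. It then lies between $v(f)$ and $v(f)+64M^2/r^2$.

4\. Finding $\chi_t(z)$ uses $t$ points above $z$, so $r+2$ points suffice. Distinct fractions with denominators at most $n$ differ by at least $n^{-2}$. By induction on $t$, part (i) can therefore be given any positive error probability: first choose the number of draws, and then make the errors of the inner calls sufficiently small.

Every class has probability at least $1/n$. The chances of missing a profile in (ii) or exhausting the attempts in (iii) can thus also be made arbitrarily small. Since the last inequality in (7) is strict, both assertions follow. ∎

Taking $r=\lfloor 8M/\sqrt\varepsilon\rfloor+1$ proves (2).

## 3. Two games with different values

In the games below a bit $s$ is prescribed at level 0 and determines which player can safely collect a reward at level $D$. A strategy makes claims about several consecutive levels. The player whose claim is contradicted first loses.

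Fix integers $2\le j\le k$, and put $D=4k$ and $\delta=1/(40D)$. For each $\tau\in\{1-j,\dots,2D\}$ take a *group* of $W$ *labels*. A label in group $\tau$ has the *window* $\{\tau,\dots,\tau+j-1\}$. The total number of labels is $V\le9kW$.

Call two groups *close* if their indices differ by at least 1 and at most $j-1$. We use a graph on the labels, a number $\rho\in(0,1]$ and an integer $d\ge1$ with the following property, where $\Delta=\rho W$:

**(R)** Edges join only close groups. Each label has between $(1-\delta)\Delta$ and $(1+\delta)\Delta$ neighbours in every group close to its own. Moreover, $d\le\delta\Delta$.

Choose a prime field $\mathbb F$ with $2V\le|\mathbb F|\le4V$. Assign elements $a^-,a^+\in\mathbb F$ to each label $a$, all $2V$ of them distinct.

Both players have the same strategies. A strategy is a pair $x=(a,(g_t))$, where $a$ is a label and, for each level $t$ in its window, $g_t$ is a polynomial over $\mathbb F$ of degree at most $d$. There are $V|\mathbb F|^{(d+1)j}$ strategies.

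For $x=(a,(g_t))$ and $y=(b,(g'_t))$ with adjacent labels, let $e(x,y)$ be the least $t$ for which $g_t$ and $g'_{t-1}$ exist and

$$g_t(b^-)\ne g'_{t-1}(a^+). \tag{8}$$

Put $e(x,y)=\infty$ if there is no such $t$ or the labels are not adjacent. Let $u(x,y)$ equal $1$, $0$ or $-1$ according as $e(x,y)$ is less than, equal to or greater than $e(y,x)$.

For $s\in\{0,1\}$ we also need two indicators:

- $\alpha_s(x)=1$ if $g_t\not\equiv s$ for some $t\le0$ in the window of $x$;
- $\beta_s(x)=1$ if the label of $x$ is in a group $\tau\ge D$ and $g_\tau\equiv s$.

Put $\eta=\rho(j-1)^2/(30D^2)$ and

$$f_s(x,y)=\tfrac14\big[u(x,y)+2\alpha_s(x)-2\alpha_s(y)+\eta\beta_1(y)-\eta\beta_0(x)\big]. \tag{9}$$

Then $|f_s|\le1$.

**Lemma 1.** *Assume (R). Then $v(f_1)\ge\eta/30$ and $v(f_0)\le-\eta/30$. In particular,*

$$v(f_1)-v(f_0)\ge\frac{\rho j^2}{28800\,k^2}. \tag{10}$$

**Proof**

1\. Put $w_\sigma=4D-\sigma$ for each group $\sigma$, and $Z=\sum_\sigma w_\sigma$. Then $2D\le w_\sigma\le5D$ and $Z\le15D^2$. Choose a random strategy $y$ by taking group $\sigma$ with probability $w_\sigma/Z$, a uniform label $b$ in it, and all polynomials identically $s$. We have $\alpha_s(y)=0$ and $E\beta_s(y)\ge2/15$.

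2\. Fix $x=(a,(g_t))$ in group $\tau$ with $\alpha_s(x)=0$. If all its polynomials equal $s$, then $u(x,y)=0$. Otherwise let $t\ge1$ be the first level with $g_t\not\equiv s$. Then $e(y,x)\ge t+1$ always.

Among the groups close to $\tau$, let $L$ consist of those with $t-j\le\sigma\le t-1$, and $U$ of those with $\sigma\ge t$.

The windows of the groups in $L$ contain $t-1$. For a neighbour $b$ of $a$ in these groups, $e(x,y)\le t$ and $u(x,y)=1$, unless $b^-$ is one of the at most $d$ roots of $g_t-s$. For $\sigma<t-j$ we have $e(y,x)=\infty$ and $u(x,y)\ge0$. Consequently

$$WZ\,Eu(x,y)\ge(1-\delta)\Delta\sum_{\sigma\in L}w_\sigma-(1+\delta)\Delta\sum_{\sigma\in U}w_\sigma-10dD. \tag{11}$$

3\. Suppose $t-1\le2D$. Exactly one of the $j$ groups $t-j,\dots,t-1$ is not close to $\tau$: it is $\tau-j$ if $t=\tau$, and $\tau$ otherwise. Thus $|L|=j-1$. Also $|U|\le j-1$, so

$$\sum_Lw_\sigma-\sum_Uw_\sigma\ge\sum_{i=1}^{j-1}(4D-t+i)-\sum_{i=0}^{j-2}(4D-t-i)=(j-1)^2.$$

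The right side of (11) is therefore at least

$$\Delta\big[(j-1)^2-\tfrac14(j-1)-\tfrac14\big]\ge\tfrac12\Delta(j-1)^2,$$

and $Eu(x,y)\ge\eta$.

If $t-1>2D$, then $U$ is empty and $\tau-1\in L$. In this case (11) gives $Eu(x,y)\ge0$.

4\. If $\beta_{1-s}(x)=1$, then $t=\tau$ and the first case of step 3 applies. We have shown that

$$Eu(x,y)+2\alpha_s(x)-\eta\beta_{1-s}(x)\ge0$$

when $\alpha_s(x)=0$. When $\alpha_s(x)=1$ this follows from $\eta\le1$.

For $s=1$ we conclude that $Ef_1(x,y)\ge\eta/30$ for every $x$. For $s=0$, let the minimizing player use the random strategy of step 1. The antisymmetry of $u$ gives $v(f_0)\le-\eta/30$. Finally, (10) follows from $D=4k$ and $j-1\ge j/2$. ∎

## 4. Lower bounds

A *schedule* is a finite list of draws, readings and discards, together with a label for each draw. A *shift* for a schedule assigns a polynomial $\varphi_{z,t}$ of degree at most $d$ to each draw $z$ and each level $t$ in its window, subject to two conditions:

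**(S1)** $\varphi_{z,t}\equiv1$ for $t\le0$, and $\varphi_{z,t}\equiv0$ for $t\ge D$.

**(S2)** If the payoff between $z$ and $z'$ is read, in either order, and their labels $a$ and $b$ are adjacent, then

$$\varphi_{z,t}(b^-)=\varphi_{z',t-1}(a^+)$$

whenever both polynomials exist.

We call two games *indistinguishable* for an algorithm if every finite record of its operations and readings has the same probability in both. Its output then has the same law in both games, so it cannot estimate both values to within less than half their difference with probability $2/3$.

**Lemma 2.** *If every schedule available to an algorithm has a shift, then $f_0$ and $f_1$ are indistinguishable for it, even conditionally on its own random numbers.*

**Proof.** Fix these random numbers and a finite record consistent with the algorithm's rules. Condition on the labels of the draws. This fixes a schedule, for which we choose a shift.

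The polynomials of the draws are independent and uniform, so adding the shift preserves their distribution. By (S2), it preserves every test (8) involved in a reading. By (S1), it preserves $\beta_0$ and $\beta_1$, and the new value of $\alpha_1$ is the old value of $\alpha_0$. It therefore maps the draws producing this record under $f_0$ bijectively onto those producing it under $f_1$. ∎

**Theorem 2.** *There is an absolute constant $k_0$ with the following property. Assume that*

*(a) $k\ge k_0$;*

*(b) $j$ and $\theta$ are integers with $2\le j\le k$ and $20\le\theta\le k$.*

*Then there are two games with payoffs in $[-1,1]$ and at most $k^{100j\theta}$ strategies per player which are indistinguishable for every $k$-point algorithm, and whose values differ by at least*

$$10^{-6}\,j^2\theta\,k^{-3-20/\theta}. \tag{12}$$

**Proof**

1\. Take

$$W=k^8,\qquad d=8\theta,\qquad \rho=\frac{\theta}{6k}\,k^{-20/\theta}.$$

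For large $k$ we have $V\le k^{10}/4$ and $\Delta\ge k^6$. Join labels in close groups independently with probability $\rho$. Chernoff's inequality and a union bound show that (R) holds with probability tending to 1, uniformly in $j$ and $\theta$.

We also require the following property:

**(T)** Every set of $m$ labels, $1\le m\le2k$, spans fewer than $\theta m/2$ edges.

The binomial tail bound shows that (T) fails with probability at most

$$\sum_{m=1}^{2k}V^m\Big(\frac{\mathrm e\,m\rho}{\theta}\Big)^{\theta m/2}\le\sum_{m\ge1}4^{-m}=\frac13.$$

Fix a graph satisfying (R) and (T). The number of strategies is at most $k^{10+10(8\theta+1)j}\le k^{100j\theta}$, and (10) implies (12). It remains to construct a shift for an arbitrary schedule holding at most $k$ points.

2\. Define the *closure* of a set $S$ of labels by repeatedly adding any label with at least $\theta$ neighbours in the current set. This is the smallest superset of $S$ in which each outside label has fewer than $\theta$ neighbours. It is monotone in $S$.

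If $|S|\le k$, the closure has at most $2k$ elements. Otherwise, after $|S|$ additions we would have $2|S|$ labels spanning at least $\theta|S|$ edges, contrary to (T).

Extend the schedule by discarding all points at the end, and consider the closures of the successive sets of held labels. Of two consecutive closures, one contains the other.

Suppose a closure $Q$ grows to $Q'$. By (T), every nonempty subset of $Q'\setminus Q$ has a label with fewer than $\theta$ neighbours in that subset. We can therefore order $Q'\setminus Q$ so that each label has fewer than $\theta$ earlier neighbours. Each also has fewer than $\theta$ neighbours in $Q$. Insert the labels one at a time in this order. When a closure shrinks, use the same procedure in reverse.

We obtain a sequence of sets of at most $2k$ labels, changing by one label at a time. Whenever a label enters or leaves, fewer than $2\theta$ of its neighbours are present.

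3\. A *visit* is a maximal time interval during which a label is present in this sequence. The holding time of each draw lies in one visit of its label. Draws held together belong to overlapping visits. It is thus enough to assign polynomials $\varphi_{I,t}$ to visits $I$, satisfying (S1), and satisfying (S2) for all overlapping visits with adjacent labels.

Let $h(I)$ be the largest $m$ for which there are visits $I\supsetneq I_1\supsetneq\dots\supsetneq I_m$. Then $0\le h(I)\le2k-1$. Call a pair $(I,t)$, with $t$ in the window of $I$,

- *low* if $t\le h(I)$;
- *high* if $t\ge D-h(I)$;
- *free* otherwise.

Put $\varphi_{I,t}\equiv1$ for low pairs and $\varphi_{I,t}\equiv0$ for high pairs. This ensures (S1). Since $D=4k$, the level of a high pair exceeds that of a low pair by at least 2.

4\. Regard the evaluations $\varphi_{I,t}(b^\pm)$ as unknowns. The equations (S2) partition them into classes which must have a common value. We call these classes *wires*.

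For some fixed $a$, $b$ and $t$, a wire contains only evaluations $\varphi_{I,t}(b^-)$ for visits $I$ of $a$, and $\varphi_{J,t-1}(a^+)$ for visits $J$ of $b$. Hence different evaluations of one polynomial lie on different wires, and no wire meets both a low and a high pair. Give value 1 to wires meeting low pairs, and value 0 to wires meeting high pairs.

5\. Process the free pairs in order of the starting times of their visits. Consider $(I,t)$, where $I$ has label $a$. Let $b$ be a neighbour of $a$ which is absent both when $I$ begins and when it ends. We claim that neither of the wires through $\varphi_{I,t}(b^\pm)$ has yet received a value.

Every visit $J$ of $b$ which overlaps $I$ lies strictly inside $I$, and so overlaps no other visit of $a$. The only other pairs on these wires are therefore of the form $(J,t\pm1)$ with $J\subsetneq I$. We have $h(J)\le h(I)-1$, so if one of them were low or high, $(I,t)$ would be too. They are thus free, and they have not been processed because $J$ begins after $I$. This proves the claim.

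By step 2, fewer than $4\theta$ neighbours of $a$ are present at the beginning or the end of $I$. So fewer than $8\theta$ values of $\varphi_{I,t}$ have been prescribed, all at distinct elements of $\mathbb F$. Choose an interpolating polynomial of degree at most $d$, and give its remaining wires the values which it takes.

When all free pairs have been processed, (S2) holds. Lemma 2 completes the proof. ∎

For nested algorithms, polynomials of degree one are enough.

**Theorem 3.** *Assume that $k$ exceeds an absolute constant and $2\le j\le k$. Then there are two games with payoffs in $[-1,1]$ and at most $k^{9j}$ strategies per player which are indistinguishable for every nested $k$-point algorithm, and whose values differ by at least $10^{-5}j^2/k^2$.*

**Proof.** Take $W=40D$, $\rho=1$ and $d=1$, and join all labels in close groups. Then (R) holds, and $|\mathbb F|\le k^3$ for large $k$. This gives the bound on the size, and (10) gives the difference of values.

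In a nested schedule, let $h(z)\le k-1$ be the largest number of points lying above the draw $z$ at any one time. Define low, high and free pairs $(z,t)$ as before. Every reading involves a draw $z$ and the draw $z'$ immediately beneath it, and $h(z')\ge h(z)+1$.

Process the draws in order. If $(z,t)$ is low or high, assign the constant 1 or 0, respectively. The pairs $(z',t\pm1)$, where they exist, are of the same kind, so the equations linking them to $(z,t)$ hold. If $(z,t)$ is free, then $z'$ prescribes at most two values of $\varphi_{z,t}$, and we interpolate them. This gives a shift, and Lemma 2 applies. ∎

**Corollary 1.** *Bounds (3) and (4) hold. Moreover, for each $\kappa>0$ there is $C_\kappa$ such that $K(\varepsilon,n)\ge\varepsilon^{-1/3+\kappa}$ for all sufficiently small $\varepsilon$ and all $n\ge\varepsilon^{-C_\kappa}$.*

**Proof.** Let $k$ be the integer part of $c_1$ times the minimum in (3), where $c_1$ is a small constant. Put $B=M/(100\ell)$ and $\theta_0=\lceil\ell\rceil$. If $c$ is small enough in terms of $c_1$, then $k\ge\max(k_0,\theta_0)$, $\theta_0\ge20$ and $\ln k\le\ell$. Choose

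$$(j,\theta)=\begin{cases}(\lfloor B/\theta_0\rfloor,\ \theta_0)&\text{if }B\le k\theta_0,\\ (k,\ \min\{k,\lfloor B/k\rfloor\})&\text{otherwise.}\end{cases}$$

The condition $M\ge C\ell^2$ ensures $j\ge2$. Since $j\theta\le B$, the games of Theorem 2 have at most $n$ strategies. Since $\theta\ge\ln k$, we have $k^{-20/\theta}\ge\mathrm e^{-20}$.

Up to an absolute constant, (12) is thus at least $B^2/(\ell k^3)$ in the first case and $\min\{1,B/k^2\}$ in the second. It exceeds $2\varepsilon$ if first $c_1$ and then $c$ are chosen small. This proves (3).

For (4), apply Theorem 3 with $j=\lfloor M/(9\ell)\rfloor$ and $k=\lfloor c_1j/\sqrt\varepsilon\rfloor$. For the last assertion, apply Theorem 2 with $j=2$, a sufficiently large fixed $\theta$, and $k=\lfloor c_1\varepsilon^{-1/(3+20/\theta)}\rfloor$. ∎

Exact global optimization does not remove the obstacle. Suppose an algorithm holding at most $k-1$ points may request the exact law of the vector of payoffs of a fresh point against its held opponents. Suppose it may also draw that point conditionally on this vector lying in any set of positive probability. This includes a uniformly chosen best response to any mixture of held points.

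In our finite games, repeated sampling in the remaining place simulates both operations with arbitrarily small error probability, as in step 4 of Theorem 1. Letting the error tend to zero shows that Theorem 2 and (3) remain valid. They therefore cover double-oracle methods (McMahan, Gordon and Blum, 2003) which start from random points, break ties uniformly, and prune their populations to a bounded size by any rule based on payoffs.

## 5. Extremal distributions under a continuum of constraints

Ermoliev and Gaivoronski apply their method to the search for an extremal distribution under finitely many integral constraints. With a continuum of constraints, a basic problem of this type is to find a distribution $H$ on $[0,1]$ which maximizes $\lambda$ subject to

$$\int_0^1 G(x,y)\,dH(y)\ge\lambda\qquad\text{for all }x\in[0,1]. \tag{13}$$

It is natural to sample the constraints $x$ as well as the support points $y$. The next result shows that, in our model, no bounded working set is sufficient for all smooth $G$.

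**Corollary 2.** *For every $k$ there are $G_0,G_1\in C^\infty([0,1]^2)$ such that no $k$-point algorithm sampling from Lebesgue measure does either of the following for both functions:*

*(a) produces estimates converging in probability to the optimal value of (13);*

*(b) designates held points $y^1,y^2,\dots$ whose empirical distributions $H_N$ are such that $E\min_x\int G(x,y)\,dH_N(y)$ converges to that value.*

**Proof**

1\. Take games $f_0,f_1$ from Theorem 2 which are indistinguishable with $k+1$ points. Let $\omega>0$ be the difference of their values, and number their strategies $0,\dots,n-1$. Choose a smooth $\psi:[0,1]\to[0,1]$ which vanishes near the endpoints and has $\psi(1/2)=1$. For $x=(i+\xi)/n$ and $y=(l+\zeta)/n$, with $\xi,\zeta\in[0,1]$, put

$$G_s(x,y)=\psi(\xi)\psi(\zeta)f_s(i,l)-\psi(\xi)+\psi(\zeta).$$

This function is smooth. It is at most $f_s(i,l)$ when $\xi=1/2$, and at least $f_s(i,l)$ when $\zeta=1/2$. The optimal value of (13) is therefore $v(f_s)$.

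An algorithm for $G_s$ can be simulated on $f_s$ with the same number of points, by generating $\xi$ and $\zeta$ internally. This excludes (a).

2\. Suppose (b) holds. Choose $N$ so that the expected error is at most $\omega/4$ for both functions. Stop at an index chosen uniformly from $1,\dots,N$, and let $q$ be the law of the cell $l$ containing the designated point. Step 1 and Jensen's inequality give

$$v(f_s)-\omega/4\le\min_i f_s(i,q)\le v(f_s).$$

With one extra point we can hold a random strategy $i$, run the algorithm repeatedly, and estimate $f_s(i,q)$. Repeating this for enough draws of $i$ estimates $v(f_s)$ to within $\omega/3$, with probability at least $2/3$, in both games. This contradicts their indistinguishability with $k+1$ points. ∎

In these examples the sets are compact and convex, and the functions are Lipschitz. For every $\varepsilon>0$, the probability of sampling an $\varepsilon$-maximizer of $G_s(x,\cdot)$ is bounded away from zero uniformly in $x$. The only assumption on the problem in the two-point theorem which they do not meet is convexity in $x$.
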